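# Under ETH, time $2^{N^\delta}$ improves on the random hyperplane ratio for weighted MAX CUT by at most $\delta^{1-o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random hyperplane rounding approximates MAX CUT within $\alpha\simeq0.87856$. It was recently proved that $\alpha+\epsilon$ is NP-hard for every fixed $\epsilon>0$. What this implies for subexponential algorithms depends on the exponent of the reduction, and the exponent in the proof of the Unique Games Theorem is tower-like in $1/\epsilon$. For weighted graphs on $N$ vertices and every fixed $\gamma>0$, we prove the following.

1. One fixed gap for unique games with binary translation constraints, depending only on $\gamma$, implies hardness of $\alpha+\epsilon$ for all $\epsilon$. The reduction has exponent $O(\epsilon^{-1-\gamma})$.
2. Assuming the Exponential Time Hypothesis (ETH), an algorithm running in time $2^{N^\delta}$ has approximation ratio at most $\alpha+O(\delta^{1/(1+\gamma)})$.
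3. Assuming ETH, the same bound holds for the integrality ratio of the semidefinite relaxation with all valid constraints on up to $N^\delta$ vertices.

## 1 MAX CUT and the ratio α

In MAX CUT one is given a graph with nonnegative edge weights and seeks a bipartition that separates edges of maximum total weight, denoted by opt. Goemans and Williamson [9] use a semidefinite program (SDP) to place the vertices on a sphere, and then split the sphere by a random hyperplane. An edge spanning an angle $\phi$ contributes $(1-\cos\phi)/2$ to the SDP and is separated with probability $\phi/\pi$. The ratio of the two is smallest at $\theta=2.33112\ldots$. Put
$$\rho=-\cos\theta=0.68915\ldots,\qquad \Phi(x)=\tfrac2\pi\arcsin x,\qquad c^*=\tfrac{1+\rho}2,\qquad s^*=\tfrac{1+\Phi(\rho)}2=\tfrac\theta\pi .$$
Then $\alpha=s^*/c^*$.

Feige and Schechtman [8] proved that $\alpha$ is the integrality ratio of the SDP, and Khot and Vishnoi [12] extended this to triangle constraints. Khot, Kindler, Mossel and O'Donnell [11], using the Majority is Stablest theorem [15], derived hardness of $\alpha+\epsilon$ from the Unique Games Conjecture. That conjecture is now a theorem, which we use in the following form.

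A *game* over $\Sigma=\mathbb F_2^s$ is a list of equations $\ell(u)+\ell(v)=\xi$ with unknowns in $\Sigma$. Its *value* is the largest fraction of the equations that can hold together.

**The Unique Games Theorem** (OpenAI [17]). *For every $\eta\in(0,1/2)$ there are a $\Sigma$ and a deterministic polynomial-time reduction from 3SAT to games over $\Sigma$. It maps satisfiable formulas to games of value at least $1-\eta$, and unsatisfiable formulas to games of value at most $\eta$.*

A direct proof that $\alpha+\epsilon$ is NP-hard for each fixed $\epsilon$ appears in [18].

## 2 Research questions

Feige and Schechtman conclude with two further ways in which one might pass $\alpha$. One is to add all valid constraints on many vertices. The other is to decompose the graph along sparse cuts first. For unique games such methods do succeed in subexponential time [1]. This leads to our question.

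**Research goal:** Bound the gain over $\alpha$ that is possible in time $2^{N^\delta}$.

Under ETH, which says that 3SAT on $n$ variables needs time $2^{\Omega(n)}$, ratios above $16/17$ require almost exponential time [10, 13]. Near $\alpha$ the known bounds are far weaker. The reduction of [11] needs $\eta\to0$ as $\epsilon\to0$, and the exponent in [17] is tower-like in $1/\eta$ (see [21]). We know of no published polynomial bound on the exponent of [18].

In their sphere construction, Feige and Schechtman ask whether a single dimension could serve for all $\epsilon$. We ask the analogous question about $\eta$, and answer it positively.

**Theorem 1** *For every $\gamma>0$ there is an $\eta>0$ with the following property. Given $\epsilon\in(0,1/2)$ and a game with $n\ge2$ equations over a fixed $\Sigma=\mathbb F_2^s$, one can construct a weighted graph of total weight at most 1, in deterministic time*
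$$2^{(1/\epsilon)^{O(1)}}\cdot n^{O(\epsilon^{-1-\gamma})},$$
*such that:*

- *if the game has value at least $1-\eta$, then $\mathrm{opt}\ge c^*-\epsilon$;*
- *if the game has value at most $\eta$, then $\mathrm{opt}\le s^*+\epsilon$.*

*The implied constants depend only on $\gamma$ and $\Sigma$.*

Note that $\epsilon$ may be much smaller than the completeness error $\eta$ of the game.

**Theorem 2** *Assume ETH. For every $\gamma>0$ there is a $C_\gamma$ such that for every $\delta\in(0,1)$, no algorithm running in time $2^{N^\delta}$ (times a polynomial in the input length) approximates weighted MAX CUT within a ratio better than $\alpha+C_\gamma\delta^{1/(1+\gamma)}$.*

**Theorem 3** *Assume ETH. For every $\gamma>0$ there is a $C_\gamma$ such that for every $\delta\in(0,1)$ the following holds. The SDP with all valid constraints on at most $N^\delta$ vertices has integrality ratio at most $\alpha+C_\gamma\delta^{1/(1+\gamma)}$ on arbitrarily large weighted graphs.*

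### 2.1 Organization of this paper

If a graph leaves no room above $\alpha$, then its optimal cut must be optimal for the SDP, and almost all of its edges must span the angle $\theta$. A game with a fixed $\eta$ fails both requirements.

Section 3 repairs the first failure. It adds slack variables that make the intended solution a ground state. Section 4 repairs the second by averaging over about $1/\epsilon$ copies of the game. The intended cut uses only one copy from each level of a tree, but the choice is hidden by the copies on higher levels, which move more slowly.

Section 5 shows that a vector solution gains nothing by concentrating on a few copies. Section 6 passes from vector solutions to arbitrary cuts. This step uses the numerical fact that $\rho^2<1/2$.

The graph is a variant of the noisy cube of [11]. Stability forms of the Gaussian and Boolean noise inequalities appear in [4, 5, 14]. We prove the form that we need in the appendix.

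### 2.2 Notation and conventions

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Constants in $O(\cdot)$ may depend on $\gamma$ and $\Sigma$. We may assume that $\epsilon$ is small, and it suffices to prove Theorem 1 with error $O(\epsilon)$.

For functions on $\{\pm1\}^\Lambda$, $T_\sigma$ is the noise operator, $\langle f,g\rangle_\sigma=\langle f,T_\sigma g\rangle$, and $\mathrm{Inf}_i(f)=\sum_{S\ni i}\hat f(S)^2$. We set $\operatorname{sign}0=0$. The Efron–Stein decomposition and hypercontractivity are used as in [16].

## 3 Exact systems

A *system* over a binary vector space $\Gamma$ consists of a finite probability space $(U,\mu)$ and weights $q(u,v,\xi)=q(v,u,\xi)\ge0$, for $\xi\in\Gamma$. We view it as a Markov chain that jumps from $u$ to $v$, with *shift* $\xi$, at rate $q(u,v,\xi)/\mu(u)$. For $f$ on $U\times\Gamma$, write $f_u=f(u,\cdot)$ and
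$$\|f\|^2=\mathbb E_u\|f_u\|_2^2,\qquad \mathcal E(f)=\tfrac12\sum_{u,v,\xi}q(u,v,\xi)\sum_z\big(f(u,z)-f(v,z+\xi)\big)^2 .$$
For a set $A\subseteq U\times\Gamma$ with fibers $A_u$, let $|A|=\|1_A\|^2$ and $\mathcal E(A)=\mathcal E(1_A)$.

A system over $\Gamma=\Sigma'\times\mathbb F_2$ is *signed*, with alphabet $\Sigma'$. Forgetting the last coordinate of the shifts gives a system over $\Sigma'$. Let $\iota=(0,1)$, and call $f$ *odd* if $f(u,z+\iota)=-f(u,z)$. Put $e_z=(1_z-1_{z+\iota})/\sqrt2$. A labeling $\ell:U\to\Gamma$ defines the odd unit vector $x_\ell(u)=e_{\ell(u)}$.

**Proposition 4** *There is an absolute constant $C_0$ such that for every rational $\beta\in(0,1)$ there is an $\eta>0$ with the following property. Given a game with $n\geq2$ equations over $\Sigma$, an integer $r\ge1$ and $\epsilon_0\in(0,1/2)$, one can construct a signed system with alphabet $\Sigma^r$ and jump rates at most 3, such that:*

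*(a) $\mathcal E(f)\ge\beta\|f\|^2$ for every odd $f$.*

*(b) If the game has value at least $1-\eta$, then some labeling has $\mathcal E(x_\ell)\le\beta+\epsilon_0$.*

*(c) If the game has value at most $\eta$, then every $f\ge0$ on $U\times\Sigma^r$ satisfies*
$$\|f\|^2\le C_0\Big(\mathcal E(f)+2^{-r/2}\,\mathbb E_u\|f_u\|_1^2+\epsilon_0\max_u\|f_u\|_1^2\Big).$$

*The running time is $n^{O(\log(1/\epsilon_0)(r+\log(1/\epsilon_0)))}$, with a constant depending on $\beta$ and $\Sigma$.*

### 3.1 Products

Call a system *$(M,B,m)$-sound*, where $B\subseteq U$, if every $A$ whose fibers have at most $m$ elements satisfies
$$|A|\le M\big(\mathcal E(A)+\mathbb E_u[1_B(u)|A_u|]\big).$$
For a signed system this refers to the system obtained by forgetting signs.

Suppose that $r$ divides $t$. The *$(t,r)$-product* of a system with alphabet $\Sigma$ has state space $U^t$ and alphabet $\Sigma^r$. Coordinate $i$ jumps at $1/t$ times its original rate. Its shift is added to component $i \bmod r$, and its sign, if any, is added to a common sign. Thus $\mathcal E=\frac1t\sum_i\mathcal E_i$.

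Property (a) passes to the product, because it holds on every line. If we add up the labels of the coordinates in the same way as the shifts, then $\mathcal E(x_\ell)$ is unchanged.

**Lemma 5** *Suppose that a system is $(M,B,1)$-sound, with $M\ge1$ and $\mu(B)\le1/(8M)$. Then its $(t,r)$-product is $(8M,B',2^{r/2})$-sound for some $B'$ of measure at most $e^{-t/(32M^2)}$.*

**Proof:** Let $B'$ consist of the states with more than $t/(4M)$ coordinates in $B$. Hoeffding's inequality bounds its measure.

Let $A$ have fibers of size at most $2^{r/2}$. Let $A^i$ be the set of those elements of $A$ that are alone, within their fiber, on their line in direction $i\bmod r$. For $z$ uniform in $A_u$, entropy satisfies $\sum_sH(z_s\mid z_{-s})\le H(z)\le r/2$. The $s$th term is at least the probability that $z$ is not alone in direction $s$. Hence $\frac1t\sum_i|A^i|\ge|A|/2$.

Also $\mathcal E_i(A^i)\le2\mathcal E_i(A)$. Indeed, if two subsets of a line are equal then so are their lone elements, and otherwise the lone elements differ in at most two places. Apply soundness to $A^i$ on each line and average over $i$. This gives
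$$|A|/2\le 2M\mathcal E(A)+|A|/4+M\,\mathbb E_u[1_{B'}|A_u|].\qquad\square$$

### 3.2 Proof of Proposition 4

Put $\kappa=\beta/4800$ and $\eta=\kappa/2$.

**The game as a system.** Let $q$ be the symmetrized distribution of the equations and $\mu$ its marginal. Every rate is then 1.

A set $A$ with fibers of size at most one is a partial labeling, and the weight of the equations that it satisfies is $|A|-\mathcal E(A)$. Call a nonempty partial labeling *stable* if $\mathcal E(A)\le|A|/2$. Take a maximal family of stable partial labelings with disjoint domains, and let $B$ be the union of the domains. If the game has value at most $\eta$, then $\mu(B)\le2\eta$.

Now let $A$ be any partial labeling, and let $A'$ be its part outside $B$. By maximality, $|A'|\le2\mathcal E(A')\le2\mathcal E(A)+2|A\setminus A'|$. So the system is $(3,B,1)$-sound.

**The first product.** Take the $(t,1)$-product with $t=O(\log(1/\epsilon_0))$ sufficiently large. In case (c) it is $(24,B',1)$-sound, with $\mu(B')\le1/400$.

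In case (b), label each tuple by the sum of its labels. Let $\mathrm{viol}(u)$ be the rate of the jumps from $u$ whose equation fails. This is an average of $t$ independent variables in $[0,1]$, each of mean at most $\kappa/2$. So $\mathrm{viol}(u)\le\kappa$ except with probability $e^{-\kappa^2t/2}$.

**Slack.** Regard this product as a signed system in which all signs are zero, and write $\mathcal E(f)=\langle f,\mathsf Lf\rangle$. The operator $\mathsf R=\kappa(\mathsf L+\kappa)^{-1}$ is a symmetric Markov operator that commutes with shifts.

Add $J$ copies of $U$, of total mass $\sigma=1/400$, and leave mass $1-\sigma$ on the original. A function on the enlarged space is a tuple $(f,f_1,\dots,f_J)$. Let $\bar f$ be the average of the $f_i$, and let $\iota f$ denote $f$ shifted by $\iota$. Define
$$\mathcal E'=\mathcal E(f)+3\kappa\,\mathbb E_i\|f-f_i\|^2+9\kappa\big(\mathbb E_i\|f_i\|^2-\langle\bar f,\mathsf R\iota\bar f\rangle\big)+\kappa'\big(\|f\|^2-\langle f,\iota f\rangle\big),$$
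where $2\kappa+2\kappa'=\beta(1-\sigma)$. Each term is the energy of a family of jumps, and the total rates are at most 3. We have $12\kappa=\beta\sigma$. Expanding, for odd functions we get
$$\mathcal E'=\big\|(\mathsf L+\kappa)^{-1/2}\big((\mathsf L+\kappa)f-3\kappa\bar f\big)\big\|^2+\beta\big((1-\sigma)\|f\|^2+\sigma\,\mathbb E_i\|f_i\|^2\big).\tag{1}$$
This proves (a) for the enlarged system.

For (b), take $f=x_\ell$. The value of $(\mathsf L+\kappa)x_\ell$ at $u$ is a nonnegative combination of the vectors $e_z$, with total weight $2\,\mathrm{viol}(u)+\kappa$. (Recall that $e_{z+\iota}=-e_z$.) If $\mathrm{viol}(u)\le\kappa$, this value divided by $3\kappa$ lies in the convex hull of the $e_z$. By sampling, it is then within $J^{-1/2}$ of an average of $J$ of the $e_z$. Use these as the labels of the $J$ copies of $u$. The first term of (1) is at most $9\kappa/J+Ce^{-\kappa^2t/2}/\kappa$. This is at most $\epsilon_0$ for a suitable $J=O(1/\epsilon_0)$.

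In case (c), the enlarged system is $(24,B'',1)$-sound, where $B''$ consists of $B'$ and all the new states. Its measure is at most $1/200$.

**The second product.** Take the $(t',r)$-product of the enlarged system, with $t'=O(r+\log(1/\epsilon_0))$. Properties (a) and (b) persist. In case (c) the result is $(192,B,m)$-sound, with $m=2^{r/2}$ and $\mu(B)\le\epsilon_0$.

It remains to pass from sets to functions. Let $\tilde f=(f-\|f_u\|_1/m)_+$, which has at most $m$ nonzero entries in each fiber. Apply soundness to the level sets of $\tilde f^2$, and use Cauchy–Schwarz as in the proof of Cheeger's inequality. This gives
$$\|\tilde f\|^2\le192\Big(\sqrt{6\mathcal E(\tilde f)}\,\|\tilde f\|+\epsilon_0\max_u\|f_u\|_1^2\Big).$$
Moreover $\|f_u-\tilde f_u\|_2^2\le\|f_u\|_1^2/m$. Therefore $\mathcal E(\tilde f)\le2\mathcal E(f)+C\,\mathbb E\|f_u\|_1^2/m$, and (c) follows. The construction takes time polynomial in the number of states and shifts. $\square$

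## 4 The graph

### 4.1 Parameters

The constants are chosen in the following order.

1. Absolute integers $t_0$ and $P$, fixed in Section 6, and $\nu=1/5000$.
2. Integers $K\ge2$ and $k=CK$. Here $C$ comes from Lemma 8, and $K$ is so large that $\log k/\log K\le1+\gamma/2$.
3. An integer $r_0$, from Lemma 7.
4. Rationals $\lambda_1\gg\lambda_2\gg\beta$, each sufficiently small in terms of all earlier choices.

Proposition 4 now determines $\eta$. None of these choices depends on $\epsilon$ or $\Sigma$.

Let $L$ be the least integer with $PK^{-L}\le\epsilon$, and put $p_j=PK^{j-L}$ for $0\le j\le L$. Thus $p_0\le\epsilon$ and $\sum_j p_j\le2P$. Let $\tau=\epsilon^C$ for a sufficiently large $C$, and let $\tau'=(\epsilon^3\tau)^2$. Put $\Sigma_0=\Sigma^{r_0}$. Choose $r_1=O(\log(1/\epsilon))$ and $\epsilon_0=\epsilon^{O(1)}$ so that
$$C_0P\,|\Sigma_0|^L\,(2^{-r_1/2}+\epsilon_0)\le\tau'^2.\tag{2}$$
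Put $\Sigma_1=\Sigma^{r_1}$. Let $\mathcal S_0$ and $\mathcal S_1$ be the systems of Proposition 4 with alphabets $\Sigma_0$ and $\Sigma_1$.

### 4.2 Two trees and a Markov chain

The *sites* are the words $e\in[k]^j$, for $0\le j\le L$. Each site holds a state $u_e$, taken from $\mathcal S_0$ if $j<L$ and from $\mathcal S_1$ if $j=L$.

The *nodes* are the words $a\in\Sigma_0^j$, for $0\le j\le L$. The *leaves* are the words in $\Lambda=\Sigma_0^L\times\Sigma_1$. Every node other than the root holds a *pointer* in $[k]$, and every leaf $i$ holds a *bit* $x_i\in\{\pm1\}$.

Reading the pointers on the path from the root to a node $a$ gives a site of the same depth, *the site of* $a$. A leaf is *under* a node if the node is its prefix. It is *under* a site if it is under a node with that site. At each depth, both the nodes and the sites partition the leaves.

A *configuration* $\omega$ lists all states and pointers. We use the product measure on pairs $(\omega,x)$. Consider the continuous-time Markov chain with the following transitions.

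- **Move** at a site $e$ of depth $j$. The state $u_e$ jumps at $p_j$ times the rate of its system. Let the shift be $(z,s)$. For every node $a$ with site $e$, we add $z$ to letter $j+1$ of all proper descendants of $a$. They carry their pointers and bits with them, and the bits are multiplied by $(-1)^s$.
- **Refresh** of a node $a$ of depth $j\ge1$, at rate $\lambda_1p_j$. The pointers of $a$ and its descendants, and the bits under $a$, are drawn anew.
- **Refresh** of a site $e$ of depth $j\ge1$, at rate $\lambda_2p_j$. The states of $e$ and its descendants, and the bits under $e$, are drawn anew.

The chain is reversible. Write $e^{-t\mathcal L}$ for its semigroup, which preserves Fourier degree in $x$. Put
$$\lambda=\beta\sum_{j\ge0}p_j+(\lambda_1+\lambda_2)\sum_{j\ge1}p_j,\qquad \mathcal K=T_{\rho e^\lambda}\,e^{-\mathcal L}.$$
We choose $\lambda_1$ small enough that $\lambda t_0\le1/1000$. The operator $\mathcal K$ is a positive semidefinite Markov operator.

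Take a site $f$ of depth less than $L$ and a permutation of $[k]$. Use it to permute the $k$ subtrees below $f$, and apply it also to the pointers of the children of all nodes with site $f$. Leaves and bits stay in place. These *symmetries* preserve the measure and commute with $\mathcal L$.

**The graph.** Its vertices are the orbits of the pairs $(\omega,x)$ under the symmetries. To draw an edge, draw $(\omega,x)$, take one step of $\mathcal K$ to $(\omega',x')$, and join $(\omega,x)$ to $(\omega',-x')$. The weight of an edge is its probability. Loops are discarded.

A cut is a symmetry-invariant function $F(\omega,x)\in\{\pm1\}$. Split it into its odd and even parts in $x$. Its weight is
$$\tfrac12\big(1+\langle F_{\rm odd},\mathcal KF_{\rm odd}\rangle-\langle F_{\rm even},\mathcal KF_{\rm even}\rangle\big)\le\tfrac12\big(1+\langle F_{\rm odd},\mathcal KF_{\rm odd}\rangle\big).\tag{3}$$

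There are $O(\epsilon^{-1-\gamma/2})$ sites, each with $n^{O(\log^2(1/\epsilon))}$ possible states. There are $(1/\epsilon)^{O(1)}$ nodes and leaves. The weights can be computed, rounding down with total error $\epsilon$, in time polynomial in the number of pairs $(\omega,x)$. This gives the running time in Theorem 1.

### 4.3 Fields and completeness

A *field* is a map $G$ from configurations to $\mathbb R^\Lambda$. Let $\Pi_v$ be the projection on the leaves under a node or site $v$. Let $\mathbb E_v$ and $\mathrm{Var}_v$ refer to the part of $\omega$ that is redrawn when $v$ is refreshed.

Each transition acts on $\mathbb R^\Lambda$ by a matrix $M$. This is a signed permutation for a move, and $1-\Pi_v$ for a refresh of $v$. For $h=1,2$, define an operator on fields with values in $(\mathbb R^\Lambda)^{\otimes h}$ by
$$(\mathcal L_hZ)(\omega)=\sum_{\text{transitions}}\text{rate}\cdot\big(Z(\omega)-(M^{\top})^{\otimes h}Z(\omega')\big),\qquad H_h=\mathcal L_h-h\lambda .$$
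Both $\mathcal L_h$ are positive semidefinite, and $\mathcal L_1$ describes the action of $\mathcal L$ on linear functions of $x$. Let $\mathcal E_e$ be the part of the quadratic form that comes from moves at $e$, without the factor $p_j$.

Suppose that all nonzero entries of $Z$ have exactly one tensor index under $e$. Then
$$\mathcal E_e(Z)\ge\beta\|Z\|^2.\tag{8}$$
To see this, fix the pointers of depth at most $|e|$. The shifts act on the deeper pointers and on the tensor indices through an orthogonal representation $\varrho$, with $\varrho(\iota)Z=-Z$. Apply Proposition 4(a), coordinate by coordinate, to the odd function $(u_e,z)\mapsto\varrho(z)Z(u_e)$.

For a field $G$, define the *excesses*
$$m_e=\mathcal E_e(G)-\beta\,\mathbb E\|\Pi_eG\|^2,\qquad r_v=\mathbb E\,\mathrm{Var}_v\big((1-\Pi_v)G\big).$$
Moves at $e$ preserve the set of leaves under $e$, so $m_e\ge0$ by (8). Put
$$X^{\rm move}=\sum_ep_{|e|}m_e,\qquad X^{\rm node}=\sum_{|a|\ge1}p_{|a|}r_a,\qquad X^{\rm site}=\sum_{|e|\ge1}p_{|e|}r_e .$$
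A refresh of $v$ contributes $\mathbb E\|\Pi_vG\|^2+r_v$ to the form, times its rate. The projections at each depth sum to the identity. Hence
$$\langle G,H_1G\rangle=X^{\rm move}+\lambda_1X^{\rm node}+\lambda_2X^{\rm site}\ge0.\tag{4}$$

**Completeness.** Suppose that the game has value at least $1-\eta$, and take the labelings of Proposition 4(b). Walk down from the root. At a node with site $e$, go to the child named by the label of $u_e$. The walk ends at a leaf $i$. Let $g(\omega)$ be the $i$th unit vector, multiplied by the signs of all the labels that were read. Then $F=g(\omega)\cdot x$ is an invariant odd cut.

A refresh of $v$ does not change $(1-\Pi_v)g$, so $r_v=0$. At each depth only the site on the walk contributes to the energy of the moves. Its state is independent of the event that it is on the walk, so it contributes $\mathcal E(x_\ell)\le\beta+\epsilon_0$. Thus $\langle g,H_1g\rangle\le2P\epsilon_0$, and
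$$\langle F,\mathcal KF\rangle=\rho\,\langle g,e^{-H_1}g\rangle\ge\rho(1-2P\epsilon_0).$$
By (3), $\mathrm{opt}\ge c^*-O(\epsilon)$.

## 5 Vector solutions

From now on the game has value at most $\eta$. Let $g$ be an invariant field of unit vectors. Run the stationary chain for time $t$, and let $M_t$ be the product of the matrices of its transitions. Put
$$y_t=e^{\lambda t}\langle M_tg(\omega_0),g(\omega_t)\rangle,\qquad X_t=1-\mathbb Ey_t .$$
For $h=1,2$ we have $\mathbb Ey_t^h=\langle g^{\otimes h},e^{-tH_h}g^{\otimes h}\rangle$. Hence $0\le X_{2t}\le2X_t$.

The purpose of this section is to prove that $y_t$ can fluctuate only if $g$ pays for it in $X_t$.

**Proposition 6** *For $t\in\{t_0,2t_0\}$,*
$$\mathbb E(y_t-1)^2\le2.05\,X_t+O(\epsilon),\qquad \mathbb E\sum_{i:\,g_i^2>4\tau'}g_i^2\le CX_t+O(\epsilon).$$

### 5.1 Weights

Let $G$ be an invariant field with $\|G(\omega)\|\le2$ everywhere. The *weight* of a node or site $v$ is $w_v=\|\Pi_vG\|^2$. Put
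$$S^{\rm node}=\sum_ap_{|a|}\mathbb Ew_a^2,\qquad S^{\rm site}=\sum_ep_{|e|}\mathbb Ew_e^2 .$$

We use two elementary estimates. For the first, partition the leaves into blocks $b$, in such a way that a refresh of the node $a$ does not change the partition outside $a$. Separate the part of each weight that lies under $a$ from the rest. This gives
$$\sum_b\mathbb E\,\mathrm{Var}_a(w_b)\le C(r_a+\mathbb Ew_a^2).\tag{5}$$

For the second, partition the leaves under a site $e$ into blocks that are permuted by the moves at $e$. Fix $\vartheta>0$, and let $\zeta_b=\min(w_b/\vartheta,1)$ and $v_b=\sqrt{\zeta_bw_b}$. Then
$$\mathcal E_e(v)\le C\Big(\beta\,\mathbb E\sum_bv_b^2+m_e\Big).\tag{6}$$
Here the energy of $v$ is computed by permuting the blocks and ignoring signs.

To prove (6), let $y$ and $y'$ be the vectors of corresponding blocks before and after a move, and let $\zeta,\zeta',v,v'$ be the associated values. Put $Q=(\zeta+\zeta')\|y-y'\|^2$. Since $\zeta$ increases with $\|y\|$, and by the mean value theorem,
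$$\langle\zeta y-\zeta'y',y-y'\rangle\ge Q/2,\qquad\|\zeta y-\zeta'y'\|^2\le9Q,\qquad(v-v')^2\le4Q .$$
Let $Y$ be the sum of $Q$ over blocks and moves, weighted as in $\mathcal E_e$. By (8), the form $\mathcal E_e-\beta\|\cdot\|^2$ is positive semidefinite on fields supported under $e$. Cauchy–Schwarz for this form gives
$$Y/2\le\mathcal E_e(\zeta G,\Pi_eG)\le\beta\,\mathbb E\sum_bv_b^2+\sqrt{9Ym_e}.$$
This implies (6).

**Lemma 7** *There is a $C_1=C_1(k,K)$ such that, if $r_0$ is large and $\beta$ is small in terms of $k$ and $K$, then*
$$S^{\rm node}\le\nu X^{\rm node}+C_1X^{\rm move}+O(\epsilon).$$

**Proof:** For every $d\geq1$, a function $w$ of independent uniform variables in $[k]$ satisfies
$$\|w\|_2^2\le\tfrac2d\sum_a\mathbb E\,\mathrm{Var}_a(w)+C_{d,k}\|w\|_1^2,\tag{7}$$
where $a$ ranges over the variables. (This is a super-Poincaré inequality in the sense of [20].) Indeed, the part of degree above $d$ has squared norm at most $\frac1d\sum_a\mathbb E\,\mathrm{Var}_a(w)$. By hypercontractivity and Hölder's inequality, the remaining part has squared norm at most $C'_{d,k}\|w\|_{4/3}^2\le C'_{d,k}\|w\|_1\|w\|_2$.

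Let $s_j=\sum_{|a|=j}\mathbb Ew_a^2$, and fix $j<L$. Apply (7) to the weight of each node $b$ of depth $j+1$, as a function of the pointers of depth greater than $j$. Redrawing one pointer causes no more variance, on average, than refreshing its node. So (5) gives
$$s_{j+1}\le\frac Cd\sum_{|a|>j}(r_a+\mathbb Ew_a^2)+C_{d,k}\sum_{|b|=j+1}\mathbb E\bar w_b^2,$$
where a bar denotes the average over those pointers.

Now fix the other pointers, a node $a$ of depth $j$, and all states except that of the site $e$ of $a$. Apply Proposition 4(c) to $f(u_e,z)=\bar w_{az}$, for which $\|f_u\|_1=\bar w_a\le4$. A move at $e$ permutes the deeper pointers, so averaging over them does not increase the energy. By (6) with $\vartheta=4$, and summing over $a$,
$$\sum_{|b|=j+1}\mathbb E\bar w_b^2\le C\Big(\beta s_{j+1}+\sum_{|e|=j}m_e+2^{-r_0/2}s_j+\epsilon_0|\Sigma_0|^L\Big).$$

Multiply by $p_{j+1}=Kp_j$ and sum over $j$. Using $\sum_{j\le j'}p_j\le2p_{j'}$, $p_0\le\epsilon$ and (2), we obtain
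$$S^{\rm node}\le\frac Cd\big(X^{\rm node}+S^{\rm node}\big)+CC_{d,k}K\big(X^{\rm move}+(\beta+2^{-r_0/2})S^{\rm node}\big)+O(\epsilon).$$
Choose $d$ large, and then choose $r_0$ and $\beta$. $\square$

The next lemma uses the symmetries. It says that the weight of a site is determined mostly by its own subtree, unless the field pays for doing otherwise.

**Lemma 8** *If $k\ge CK$, then every real function $\psi(\omega)$ satisfies*
$$V(\psi):=\sum_{|e|\ge1}p_{|e|}\,\mathbb E\,\mathrm{Var}_e(\psi-w_e)\ \ge\ (1-\nu)S^{\rm site}-\nu X^{\rm site}-C\big(X^{\rm node}+S^{\rm node}+P\,\mathrm{Var}\,\psi\big)-O(\epsilon).$$

**Proof:** Let $S_j=\sum_{|e|=j}\mathbb Ew_e^2$. Fix $j\ge1$ and a large absolute constant $d$. The subtrees of the sites of depth $j$ are independent. Take the Efron–Stein decomposition with respect to them, with everything else as a parameter. Its components $w^A$ are indexed by sets $A$ of sites of depth $j$.

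Let $w_e^*$ and $\psi_e^*$ be the sums of the components of $w_e$ and of $\psi$ with $e\in A$ and $|A|\le d$. Then
$$\mathbb E\,\mathrm{Var}_e(\psi-w_e)\ge\|\psi_e^*-w_e^*\|^2\ge(1-\nu/2)\|w_e^*\|^2-C\|\psi_e^*\|^2,\qquad\sum_e\|\psi^*_e\|^2\le d\,\mathrm{Var}\,\psi .$$
It remains to bound the other components of the $w_e$.

*Components with $|A|>d$.* Their total squared norm is at most
$$\frac1d\sum_{|v|=j}\ \sum_{e\ne v}\mathbb E\,\mathrm{Var}_v(w_e)\le\frac{16}d\sum_{|v|=j}r_v ,$$
where $v$ and $e$ range over the sites of depth $j$.

*Components with $|A|\le d$ and $e\notin A$.* Let $\tilde w$ denote the average of $w$ over the pointers of depth at least $j$. By the Efron–Stein inequality and (5),
$$\sum_{|e|=j}\|w_e-\tilde w_e\|^2\le C\sum_{|a|=j}(r_a+\mathbb Ew_a^2).$$
Let $f$ be a site of depth $j-1$. By invariance, exchanging the subtrees of two children of $f$ exchanges their functions $\tilde w_e$. So $\tilde w_e^A$ is the same function for all children $e\notin A$, of which there are at least $k-d$. The sum of these functions is $\tilde w_f^A-\sum_v\tilde w_v^A$, where $v$ ranges over the children of $f$ that lie in $A$. Apply Cauchy–Schwarz, and sum over $A$ and $f$:
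$$\sum_{|A|\le d}\ \sum_{e\notin A}\|\tilde w_e^A\|^2\le\frac{d+1}{k-d}\,(S_{j-1}+S_j).$$

Finally, multiply by $p_j$ and sum over $j$, using $\sum_jp_jS_{j-1}\le KS^{\rm site}$. Take $d\ge16/\nu$, and then take $k/K$ large. $\square$

### 5.2 Proof of Proposition 6

Define
$$G=(1+tH_1)^{-1}g,\qquad Z=(1+tH_2)^{-1}(g\otimes g),\qquad D=\|G-g\|^2+\|Z-g\otimes g\|^2 .$$
The inverses exist because $H_h\ge-2\lambda$. The field $G$ is invariant. Since $e^{-s\mathcal L_1}$ contracts the supremum norm, $\|G(\omega)\|\le1/(1-t\lambda)\le2$. Also $\|Z-G\otimes G\|^2\le CD$.

From $e^{-x}\le1/(1+x)$ we get
$$X_t\ge\|G-g\|^2+t\langle G,H_1G\rangle,\qquad \mathbb Ey_t^2-1\le-\|Z-g\otimes g\|^2-t\langle Z,H_2Z\rangle.\tag{9}$$
We bound $\langle Z,H_2Z\rangle$ from below in terms of the weights of $G$.

First apply Lemma 8 with $\psi=\|G\|^2$. Then $\psi-w_e=\|(1-\Pi_e)G\|^2$, so $V(\psi)\le16X^{\rm site}$. Also $\mathrm{Var}\,\psi\le9D$. Hence
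$$S^{\rm site}\le33X^{\rm site}+C\big(X^{\rm node}+S^{\rm node}+PD\big)+O(\epsilon).\tag{10}$$

Next, for $v$ ranging over the nodes or over the sites of depth $j$, write $Z_{-v}=(1-\Pi_v)^{\otimes2}Z$. We have
$$\sum_v\big(\|Z\|^2-\|Z_{-v}\|^2\big)=2\|Z\|^2-\sum_v\|\Pi_v^{\otimes2}Z\|^2,\qquad \sum_v\|\Pi_v^{\otimes2}Z\|^2\le(1+\nu)\sum_v\mathbb Ew_v^2+CD .$$
A refresh of $v$ contributes $\|Z\|^2-\|Z_{-v}\|^2+\mathbb E\,\mathrm{Var}_v(Z_{-v})$, times its rate. By (8), the moves at depth $j$ contribute at least $2\beta p_j\big(\|Z\|^2-\sum_e\|\Pi_e^{\otimes2}Z\|^2\big)$. The multiples of $\|Z\|^2$ add up to $2\lambda\|Z\|^2$. Therefore
$$\langle Z,H_2Z\rangle\ge-4\beta S^{\rm site}-2\lambda_1S^{\rm node}+\lambda_2\Big(\sum_{|e|\ge1}p_{|e|}\mathbb E\,\mathrm{Var}_e(Z_{-e})-(1+\nu)S^{\rm site}\Big)-C\lambda_1PD.\tag{11}$$

We now show that the two terms in parentheses nearly cancel. At a fixed configuration, consider the map that sends a tensor $W$ to the vector $(\|W\|-\|W_{-e}\|)_{|e|=j}$. It sends $G\otimes G$ to $(w_e)_e$. It is 2-Lipschitz, because the gradient of its $e$th coordinate has squared norm at most $2(1-\|W_{-e}\|^2/\|W\|^2)$, and these bounds sum to at most 4.

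So, as functions of $\omega$, we have $\|Z_{-e}\|=\|Z\|-w_e$, up to errors whose mean squares sum to at most $CD$ at each depth. The variance of a vector is at least the variance of its norm. Thus the sum in (11) is at least $(1-\nu)V(\|Z\|)-CPD$.

Apply Lemma 8 with $\psi=\|Z\|$, whose variance is at most $D$. The parenthesis in (11) is at least
$$-3\nu S^{\rm site}-\nu X^{\rm site}-C\big(X^{\rm node}+S^{\rm node}+PD\big)-O(\epsilon).$$
Choose the parameters so that $\lambda_1C_1\le\nu$, $C\lambda_2\le\nu\lambda_1$ and $\beta\le\nu\lambda_2$. Substituting (10) and then Lemma 7 gives
$$\langle Z,H_2Z\rangle\ge-232\nu\lambda_2X^{\rm site}-4\nu\lambda_1X^{\rm node}-3\nu X^{\rm move}-C\lambda_1PD-O(\epsilon).$$
Take $\lambda_1$ so small that $2t_0C\lambda_1P\le1/20$. By (4) and (9), $\mathbb Ey_t^2-1\le X_t/20+O(\epsilon)$. Since $\mathbb E(y_t-1)^2=\mathbb Ey_t^2-1+2X_t$, the first assertion follows.

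For the second assertion, let $f$ be any field with $f_i\ge0$ and $\sum_if_i^2\le m$ everywhere. Put $v_i=\min(f_i^2/\sqrt{\tau'},f_i)$, so that $\sum_i v_i\le m/\sqrt{\tau'}$. Apply Proposition 4(c) to the leaves under each node of depth $L$, as a function of the state of its site. By (2),
$$\mathbb E\sum_{i:\,f_i^2>\tau'}f_i^2\le\mathbb E\sum_iv_i^2\le C_0\sum_{|e|=L}\mathcal E_e(v)+m^2\tau'.\tag{12}$$

Take $f_i=|G_i|$, and use (6) with single leaves as blocks and $\vartheta=\tau'$. As $\beta$ is small,
$$\mathbb E\sum_iv_i^2\le C\sum_{|e|=L}m_e+O(\epsilon)\le CX_t+O(\epsilon).$$
If $g_i^2>4\tau'$, then $g_i^2\le4(g_i-G_i)^2+4G_i^2\,1[G_i^2>\tau']$. Together with (9), this finishes the proof. $\square$

## 6 Arbitrary cuts

For a vector $g$ let $h_g(x)=\operatorname{sign}(g\cdot x)$. Let $g,g'$ be unit vectors with entries at most $\chi$ in absolute value, and let $0\le\sigma\le0.99$. The Berry–Esseen theorem, in one and two dimensions [2], gives the following facts.

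- **(B1)** Suppose that $x'$ is obtained from $x$ by a partial signed permutation $M$, with fresh bits in the remaining places. Then $\mathbb E[h_g(x)\,T_\sigma h_{g'}(x')]=\Phi(\sigma\langle Mg,g'\rangle)+O(\chi)$.
- **(B2)** $T_\sigma h_g(x)=\Psi_\sigma(g\cdot x)+O(\chi)$. Here $\Psi_\sigma(t)=2\mathcal N(\sigma t/\sqrt{1-\sigma^2})-1$, and $\mathcal N$ is the normal distribution function.
- **(B3)** $\mathrm{Inf}_i(h_g)=O(\chi)$, and $\mathbb E|g\cdot x|=\sqrt{2/\pi}+O(\chi)$.

The next lemma is proved in the appendix.

**Lemma 9** *Let $F:\{\pm1\}^\Lambda\to[-1,1]$ be odd, and let $\tau$ be sufficiently small. Let $I=\{i:\mathrm{Inf}_i(F)>\tau\}$, and suppose that $|\Lambda\setminus I|\ge1/\tau$. Let $F^0$ be the average of $F$ over the coordinates in $I$. Then there is a unit vector $g$, determined by $F$, supported outside $I$, and with entries at most $2\sqrt\tau$ in absolute value, such that*
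$$\|F^0\|_\rho^2\le\Phi(\rho)-c\,\|F-h_g\|_{0.8}^2+C\tau^c .$$

**Proof of Theorem 1:** By Section 4.3 and (3), it remains to show that $\langle F,\mathcal KF\rangle\le\Phi(\rho)+O(\epsilon)$ for every invariant $F(\omega,x)\in[-1,1]$ that is odd in $x$.

Replacing $F$ by $T_{1-\epsilon}F$ changes the left side by $O(\epsilon)$. So we may assume that each $F_\omega=F(\omega,\cdot)$ has total influence at most $1/\epsilon$.

Apply Lemma 9 to each $F_\omega$. Its hypothesis holds by (2), since $|I(\omega)|\le1/(\epsilon\tau)$. We obtain a function $F^0$ and an invariant unit field $g$. From now on, norms include the average over $\omega$. Put
$$h=h_{g(\omega)}(x),\qquad F^1=F-F^0,\qquad\Delta=\|F-h\|^2_{0.8},\qquad X=X_{t_0}.$$
The function $h$ does not depend on the coordinates in $I$. Hence $\Delta=\|F^0-h\|_{0.8}^2+\|F^1\|_{0.8}^2$.

Let $A$ act as $e^{\lambda d}e^{-\mathcal L}$ on functions of degree $d$ in $x$. Then $\langle f,\mathcal Kf'\rangle=\langle f,Af'\rangle_\rho$, and $A$ is positive semidefinite for this inner product.

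**Hyperplanes.** By (B1), $\langle h,A^th\rangle_\rho=\mathbb E\Phi(\rho y_t)+O(\epsilon)$ for $t\le2t_0$.

The function $\varphi(y)=\Phi(\rho y)$ has $\varphi'(1)>0.6$ and
$$\varphi''(1)/\varphi'(1)=\rho^2/(1-\rho^2)=0.904\ldots.$$
Moreover, $|\varphi''|\le0.92\,\varphi'(1)$ throughout the range $|y|\le e^{0.002}$ of $y_t$. Since $0.46\cdot2.05<0.95$, Taylor's theorem and Proposition 6 give
$$-CX_t-O(\epsilon)\le\langle h,(A^t-1)h\rangle_\rho\le-0.03X_t+O(\epsilon)\qquad(t=t_0,\,2t_0).$$
As $(A^{t_0}-1)^2=(A^{2t_0}-1)-2(A^{t_0}-1)$, we also get $\|(A^{t_0}-1)h\|_\rho^2\le CX+O(\epsilon)$.

**The part of low influence.** Write $F^0=h+(F^0-h)$, and use $\rho e^{\lambda t_0}\le0.8$ for the term that is quadratic in $F^0-h$. This gives
$$\langle F^0,(A^{t_0}-1)F^0\rangle_\rho\le-0.03X+2\sqrt{\Delta\,(CX+O(\epsilon))}+\Delta+O(\epsilon)\le-0.02X+C\Delta+O(\epsilon),$$
where $C$ does not depend on $t_0$.

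Bernoulli's inequality gives $A\le1+(A^{t_0}-1)/t_0$. Choose $t_0$ so large that $C/t_0$ is at most half of the constant $c$ in Lemma 9. Then, for an absolute constant $c_1>0$,
$$\langle F^0,\mathcal KF^0\rangle\le\Phi(\rho)-c_1(\Delta+X)+O(\epsilon).\tag{13}$$

**The influential part.** Obtain $g^\flat$ from $g$ by setting to zero the entries with $g_i^2>4\tau'$. Let $h^\flat=h_{g^\flat}$ when $\|g^\flat\|^2\ge1/2$, and $h^\flat=0$ otherwise. By (B1) and Proposition 6,
$$\|h-h^\flat\|_{0.8}^2\le C\,\mathbb E(1-\|g^\flat\|^2)+O(\epsilon)\le CX+O(\epsilon).$$
Put $W=F+F^0-2h^\flat$. Then $|W|\le4$ and $\|W\|_{0.8}^2\le C(\Delta+X)+O(\epsilon)$. Moreover,
$$\langle F,\mathcal KF\rangle-\langle F^0,\mathcal KF^0\rangle=2\langle F^1,\mathcal Kh^\flat\rangle+\langle F^1,\mathcal KW\rangle.\tag{14}$$

Every Fourier term of $F^1_\omega$ involves a coordinate in $I(\omega)$. By (B3), the function $(\mathcal Kh^\flat)_\omega$ is an average of functions with influences $O(\sqrt{\tau'})$, so it has such influences too. The first term of (14) is therefore $O\big((\sqrt{\tau'}/(\epsilon\tau))^{1/2}\big)=O(\epsilon)$.

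For the second term, fix an integer $d$. Since $\rho e^\lambda\le0.7$, the degrees above $d$ contribute at most $(7/8)^d\sqrt\Delta\,\|W\|_{0.8}$.

Let $Y$ be the part of $\mathcal KW$ of degree at most $d$, and put $f_i(\omega)=\mathrm{Inf}_i(Y_\omega)^{1/2}$. Then $\sum_if_i^2\le16d$. The number $f_i$ is the norm of the projection of $Y_\omega$ on the Fourier sets that contain $i$. Each Fourier set of $Y$ has at most $d$ elements, and $p_L=P$. Hence, ignoring signs in the energy,
$$\sum_{|e|=L}\mathcal E_e(f)\le\frac dP\langle Y,\mathcal LY\rangle\le\frac dP\|W^{\le d}\|^2\le\frac{d\,0.8^{-d}}P\|W\|_{0.8}^2 .$$
The middle step uses $xe^{-2x}\le1$.

In (12), $v_i$ is a 2-Lipschitz function of $f_i$. Also $|I|\tau'\le\epsilon^2$. So
$$\mathbb E\sum_{i\in I}\mathrm{Inf}_i(Y_\omega)\le\frac{4C_0d\,0.8^{-d}}P\|W\|_{0.8}^2+O(\epsilon^2).$$
By Cauchy–Schwarz,
$$|\langle F^1,\mathcal KW\rangle|\le\Big((7/8)^d+2\cdot0.8^{-d}\sqrt{C_0d/P}\Big)\sqrt\Delta\,\|W\|_{0.8}+O(\epsilon).$$
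Choose $d$, and then $P$, so that the right side is at most $c_1(\Delta+X)+O(\epsilon)$. Both are absolute constants. Adding (13) and (14) completes the proof. $\square$

**Proof of Theorem 2:** Compose the Unique Games Theorem, for the single value $\eta=\eta(\gamma)$, with Theorem 1. For fixed $\epsilon$, a formula with $n$ variables yields a graph in time $O_\epsilon(n^{b\epsilon^{-1-\gamma}})$, where $b$ depends only on $\gamma$.

Take $\epsilon=(2b\delta)^{1/(1+\gamma)}$. We may assume that this is small, as otherwise the claim is trivial for large $C_\gamma$. Then $N^\delta=O_\epsilon(\sqrt n)$. An algorithm with ratio above $(s^*+\epsilon)/(c^*-\epsilon)=\alpha+O(\epsilon)$ and running time $2^{N^\delta}$ would decide 3SAT in time $2^{O(\sqrt n)}$. This contradicts ETH. $\square$

**Proof of Theorem 3:** The valid constraints on a set of vertices say that the corresponding Gram matrix is a convex combination of cut matrices. So the relaxation can be written with $N^{O(N^\delta)}$ variables. It can be solved to additive error $\epsilon$ in time $2^{O(N^{2\delta})}$, times a polynomial in the input length.

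Use the reduction from the previous proof, with $2\delta$ in place of $\delta$. Suppose that the integrality ratio exceeded $(s^*+\epsilon)/(c^*-4\epsilon)$ on all sufficiently large graphs. Then the value of the relaxation would separate the two cases of Theorem 1, again contradicting ETH. $\square$

## 7 Conclusions

The completeness error of a unique game need not be paid for in the approximation ratio of MAX CUT. It can be made part of the noise that the tight instance needs anyway. The cost is about $1/\epsilon$ independent copies of the game.

We have not determined whether time $2^{N^\delta}$ gives any constant gain over $\alpha$. Our results bound this gain by $\delta^{1-o(1)}$, and it may be zero for small $\delta$. Proving that by a reduction would require an exponent independent of $\epsilon$. The construction here does not reach this. Each site can carry a violated equation that affects all the leaves under it, so the edge angles become equal only as the number of sites grows.

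Theorem 3 is conditional on ETH. An unconditional version would be of interest.

## 8 Appendix – stability of hyperplanes

Hyperplanes maximize noise stability in Gaussian space [3], and approximately so on the cube when influences are small [15]. We need a remainder term. Amplifying the gap by repetition is known to be delicate [7, 19], and we do not use it. Instead we obtain the remainder by applying the same extremal inequality at a larger correlation.

We use Theorem 5 of Eldan, Mikulincer and Raghavendra [6]. Let $\phi$ be a $\{0,1\}$-valued function on the cube, and suppose that flipping any one bit changes it with probability at most $\kappa$. Then
$$\|\phi\|_\sigma^2\le\Lambda_\sigma(\mathbb E\phi)+C(1-\sqrt\sigma)^{-1}\kappa^{(1-\sigma)/27}.$$
Here $\Lambda_\sigma(a)$ is the noise stability of a Gaussian halfspace of measure $a$. It is continuous in $a$, and $\Lambda_\sigma(1/2)=(1+\Phi(\sigma))/4$.

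It follows that every odd $f$ with values in $[-1,1]$ and influences at most $\tau$ satisfies
$$\|f\|_\sigma^2\le\Phi(\sigma)+C\tau^c\qquad(\sigma\le0.99).\tag{15}$$
To see this, let $z$ be the normalized sum of $m$ new bits, and let $\phi=1[\mathcal N(z)\le(1+f(x))/2]$. As $m\to\infty$, all flip probabilities of $\phi$ are at most $\sqrt\tau+o(1)$. Also $\mathbb E_z\phi\to(1+f)/2$, and averaging over $z$ does not increase $\|\cdot\|_\sigma$.

**Proof of Lemma 9:** We write $\lesssim$ and $\approx$ for relations that hold up to an additive error $C\tau^c$.

Let $a$ be the norm of the linear part of $F^0$. If $a^2>0.42$, let $g$ be its unit direction. Otherwise let $g$ be the constant positive unit vector on $\Lambda\setminus I$. Put $h=h_g$, $t=g\cdot x$, and
$$m=\mathbb E[(h-F)\Psi_\rho(t)]=\mathbb E[(h-F^0)\Psi_\rho(t)]\in[0,2].$$
Both integrands are nonnegative. We show that $\|F-h\|^2_{0.8}\lesssim Cm$ and $\|F^0\|_\rho^2\lesssim\Phi(\rho)-cm$.

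Let $f$ be as in (15), and let $\rho\le\sigma\le0.99$. By (15), (B1) and (B2),
$$\|f-h\|_\sigma^2=\|f\|_\sigma^2-\|h\|_\sigma^2+2\langle h-f,h\rangle_\sigma\lesssim2\,\mathbb E[(h-f)\Psi_\sigma(t)]\le2\,\frac{\sigma\sqrt{1-\rho^2}}{\rho\sqrt{1-\sigma^2}}\,\mathbb E[(h-f)\Psi_\rho(t)].\tag{16}$$
The last step uses the concavity of $\mathcal N$ on the positive axis.

*The distance to $h$.* Obtain $f$ from $F$ by replacing each coordinate in $I$ by the majority of a large odd number of new bits. Then $f$ is odd, its influences are at most $\tau$, and the last expectation in (16) equals $m$. The noise stability of a large majority at $0.99$ exceeds $0.8$. Hence $\|F-h\|_{0.8}^2\le\|f-h\|_{0.99}^2\lesssim Cm$.

*The deficit when $a^2\le0.42$.* Since $F^0$ is odd,
$$\|F^0\|_\rho^2\le\rho a^2+\rho^3(1-a^2)<0.4794,$$
whereas $\Phi(\rho)>0.4840$. So $\|F^0\|_\rho^2\le\Phi(\rho)-0.002m$.

*The deficit when $a^2>0.42$.* Let $R=h-F^0$ and $b=\mathbb E[Rt]$. By (B3), $b\approx\sqrt{2/\pi}-a$, so $0\le b\le0.15$ for small $\tau$.

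Applying (B1) with $\sigma=\tau^{1/4}$ shows that the linear part of $h$ has squared norm $\lesssim2/\pi$. With (B3), this linear part is within $C\tau^c$ of $\sqrt{2/\pi}\,t$. So the linear part of $R$ has squared norm $\approx b^2$.

The function $R$ is odd, so its other terms have degree at least 3. Take $\sigma^2=2/3$ and $f=F^0$ in (16). Then
$$\|R\|_\rho^2\lesssim(\rho/\sigma)^3\|R\|_\sigma^2+(\rho-\rho^3/\sigma^2)\,b^2\lesssim2\cdot0.895\,m+0.2\,b^2 .$$
Consequently
$$\|F^0\|_\rho^2\approx\Phi(\rho)-2m+\|R\|_\rho^2\lesssim\Phi(\rho)-0.21m+0.2b^2 .$$

It suffices to show that $b^2\le m$. Split $b=b_1+b_2$ according to whether $|t|\le3$ or $|t|>3$.

For $|t|\le3$ we have $|t|\le3.02\,|\Psi_\rho(t)|$. So $b_1^2\le0.15\cdot3.02\,m=0.453\,m$.

For $|t|>3$ we have $|\Psi_\rho(t)|\ge0.995$. Since $|R|\le2$, Cauchy–Schwarz gives
$$b_2^2\le m\cdot\tfrac2{0.995}\,\mathbb E[t^2;|t|>3]\le0.06\,m .$$
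Here we used that the expectation tends to its Gaussian value $0.02929\ldots$ as $\tau\to0$. Since $\sqrt{0.453}+\sqrt{0.06}<1$, we conclude that $b^2\le m$. $\square$
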